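# Capacity Scaling and Optimal Memoryless Stimuli for Suprathreshold Stochastic Resonance with Slowly Diffusing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A summing array of $N$ threshold devices with independent white noises transmits about $\frac12\ln N$ nats per sample, and its best stimulus distribution for large $N$ is Jeffreys' prior. We ask what replaces these laws when each noise is a stationary diffusion with a correlation time of order $T$ samples. For Langevin noise in a potential of bounded curvature and quadratic growth, we prove that the capacity without feedback is $\ln N-\frac12\ln(1+NT^{-1/3})$, to within an additive constant, for all $N,T\ge1$. For a fixed memoryless signal with bounded density and finite variance, we find the information rate to within $o(1)$ when $1\ll T\ll N^3$. The limiting expression is maximized by a signal density proportional to the $3/5$ power of the density of the noisy thresholds, and Jeffreys' prior is strictly suboptimal. For Ornstein–Uhlenbeck noise this optimal signal is exactly Gaussian, and the ratio of noise to signal standard deviations is $\sqrt{3/5}$.

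## I. INTRODUCTION

In suprathreshold stochastic resonance (SSR), $N$ identical threshold devices receive a common signal and independent noises, and their binary outputs are added [1]. The noise spreads out the effective thresholds, so that the sum can carry more than one bit.

McDonnell, Stocks and Abbott [2] described the limits of this effect in large arrays. Let $g$ be the probability density function (PDF) of the signal, and let $f$ and $F$ be the PDF and distribution function of a noisy threshold. Their expression for the mutual information is

$$
I\simeq\frac12\ln\frac{N\pi}{2e}-D(g\|f_S),\qquad f_S=\frac{f}{\pi\sqrt{F(1-F)}},\tag{1}
$$

where $D$ is relative entropy and $f_S$ is Jeffreys' prior. They also observed that the output entropy has the same form as that of a deterministic quantizer with threshold density $f$. Such a quantizer nevertheless transmits about $\ln N$, which is twice as much.

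The array of Ref. [2] redraws its thresholds at every sample, while the quantizer never moves them. Physical noise lies between these extremes, since membrane potentials and comparator offsets wander continuously. How slow must the noise be for the missing half of the information to return, and which stimulus is best in between?

The single-sample mutual information cannot answer this, because it does not depend on the correlation time. A receiver that decodes whole sequences, however, can use earlier samples to calibrate the array. We therefore study the information rate, for the class of diffusing noises defined below.

We obtain two results. The first, Eq. (7), gives the capacity to within a constant. Slow noise adds $\frac16\ln T$ until $T$ is of order $N^3$, where the noiseless value is reached. The second, Eq. (9), is the counterpart of Eq. (1) for memoryless signals when $1\ll T\ll N^3$. In it, Jeffreys' prior is replaced by the normalized power $f^{3/5}$.

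### A. Information Theoretic Definitions

Logarithms are natural. We write $H$ for discrete entropy, $h(g)=-\int g\ln g$ and $D(g\|f)=\int g\ln(g/f)$. For inputs $X_t$ and outputs $y_t$, the capacity is

$$
C=\limsup_{n\to\infty}\frac1n\sup I(X_1,\dots,X_n;y_1,\dots,y_n).
$$

The supremum is over all input laws independent of the noise. Inputs may thus have memory, but there is no feedback.

A *memoryless signal* consists of independent samples with a common PDF $g$. By stationarity and the chain rule [3], its information rate is

$$
\mathcal I(g)=H(y_0\,|\,y_{<0})-H(y_0\,|\,y_{<0},X_{\le0})\equiv H_{\rm out}-H_{\rm cond}.\tag{2}
$$

### B. SSR Model with Diffusing Noise

Device $i$ fires when the signal plus its noise $\eta_i$ exceeds $\theta$. Its effective threshold is therefore $\xi_i=\theta-\eta_i$. We take the $\xi_i$ to be independent stationary solutions of

$$
d\xi=-\tfrac12V'(\xi)\,du+dB(u),\tag{3}
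$$

where $B$ is standard Brownian motion. The stationary PDF is $f(x)=f_\eta(\theta-x)=e^{-V(x)}$. We assume throughout that

$$
V\in C^2(\mathbb R),\qquad \sup|V''|<\infty,\qquad \liminf_{|x|\to\infty}V'(x)/x>0.\tag{4}
$$

This includes Ornstein–Uhlenbeck noise, and also multi-well potentials with quadratic walls.

The array is read $T\ge1$ times per unit time, so that

$$
\chi_{i,t}=\mathbf 1\{\xi_i(t/T)<X_t\},\qquad y_t=\sum_{i=1}^N\chi_{i,t}.
$$

The receiver sees only the sums $y_t$. Each single sample follows exactly the model of Ref. [2].

### C. Describing the Past by a Set of Points

A rough argument identifies the relevant scales. Consider two samples separated by $t$ steps and by an amplitude $d$. Of order $N(d+\sqrt{t/T})$ devices respond differently to them. Among the last $t$ samples, the closest has $d\sim1/t$, and the two terms balance at $t\sim T^{1/3}$. We therefore define

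$$
\epsilon=T^{-1/3},\qquad\lambda=N\epsilon,
$$

and represent the past inputs by the set

$$
\Pi^\epsilon=\{(\epsilon t,\ (X_t-X_0)/\epsilon):t<0\}\tag{5}
$$

in the half-plane of points $p=(s,z)$ with $s\le0$. Distances there are measured by $|p|=\max(\sqrt{|s|},|z|)$.

Let $\gamma(s,z)=\mathrm E\,|z+B(|s|)|$. For a locally finite set $\Pi\subset\{s<0\}$, a *contrast* is a finitely supported family $(c_p)$, indexed by $\Pi\cup\{0\}$, with $c_0=1$ and $\sum_pc_p=0$. Define

$$
v(\Pi)=\inf_{\text{contrasts}}\Big[-\frac12\sum_{p,q}c_pc_q\,\gamma(p-q)\Big],\qquad \kappa=-\frac12\,\mathrm E\ln v(\Pi_1),\tag{6}
$$

where $\Pi_1$ is a Poisson process of unit intensity on the half-plane. The quantity $v(\Pi)$ is the error variance in predicting, at the origin, a solution of the additive stochastic heat equation observed on $\Pi$. The number $\kappa$ depends on neither the signal nor the noise. We prove that it is finite, but have no closed form for it.

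### D. Earlier Work and Outline

For white noise, the large $N$ theory rests on the link between Fisher and Shannon information [4,5], applied to SSR in Refs. [6,2]. The channel is then binomial. Its asymptotic capacity was established rigorously by Xie and Barron [7], and recent finite $N$ bounds are given in Ref. [8].

Duan, Chapeau-Blondeau and Abbott [9] studied coloured noise in threshold arrays, for the detection of weak signals in weakly correlated noise. Goyal [10] analyzed quantizers whose random thresholds are known to the decoder. To our knowledge, neither the dependence of the SSR capacity on a long correlation time nor the corresponding optimal stimulus has been determined.

Three ideas come from other fields. Counts of independently moving particles are known to fluctuate like the stochastic heat equation [11,12]. Prediction errors are known to govern the capacity of fading channels with memory [13], although here the input also decides where the channel is observed. The near irrelevance of distant observations to prediction is called screening in spatial statistics [14]. We prove the versions of these facts that we need.

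Section II states the results and solves the two optimization problems. Section III treats Gaussian signal and noise. The proofs are in the Appendix.

## II. GENERAL EXPRESSIONS FOR THE CAPACITY AND INFORMATION RATE

### A. Capacity for All $N$ and $T$

**Theorem 1.** *Assume Eq. (4). There is a constant $K$, depending only on $V$, such that for all $N\ge1$ and $T\ge1$,*

$$
\Big|\,C-\ln N+\frac12\ln\big(1+NT^{-1/3}\big)\Big|\le K.\tag{7}
$$

*The same bound holds with $C$ replaced by $\mathcal I(f)$, the rate of the memoryless signal with PDF $f$.*

Thus $C=\frac12\ln N+\frac16\ln T+O(1)$ for $T\le N^3$. If $T=N^a$ with $a\ge0$, the fraction of the noiseless capacity $\ln(N+1)$ that the array attains tends to $\min(1,\frac12+\frac a6)$.

The loss relative to a deterministic quantizer stays bounded if and only if $N^3/T$ does. This has a simple interpretation. Neighbouring thresholds exchange places about every $T/N^2$ samples, whereas a given gap between thresholds is probed about once in $N$ samples.

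### B. The Information Rate of a Memoryless Signal

Define

$$
f_*(x)=\frac{f(x)^{3/5}}{Z},\qquad Z=\int f(x)^{3/5}dx.
$$

**Theorem 2.** *Assume Eq. (4), and fix a bounded PDF $g$ with finite variance. The constant $\kappa$ is finite. If $T\to\infty$ and $N^3/T\to\infty$, then*

$$
H_{\rm out}=\ln N-D(g\|f)+o(1)\tag{8}
$$

*and*

$$
\mathcal I(g)=\frac12\ln\frac N{2\pi e}+\frac16\ln T+\kappa+\frac56\ln Z-\frac56D(g\|f_*)+o(1).\tag{9}
$$

No further relation between $N$ and $T$ is required. Equation (8) has the same form as the white noise output entropy of Ref. [2]. In this range, past outputs alone therefore say almost nothing about the next output. The entire gain comes from the conditional entropy.

### C. Optimizing the Signal Distribution

By Eq. (4), $f_*$ is bounded and has finite variance. Equation (9) therefore shows that, among the signals covered by Theorem 2, the unique asymptotically optimal PDF is

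$$
g^o(x)=\frac{f_\eta(\theta-x)^{3/5}}{Z}.\tag{10}
$$

Jeffreys' prior is among these signals, because Eq. (A1) below gives $f_S^2\le K(1+|x|)f$. It never equals $f_*$. Equality would require $F(1-F)\propto f^{4/5}$, whereas Eq. (A1) gives $F(1-F)\le Kf$, and $f\to0$ in the tails. Using Jeffreys' prior thus costs $\frac56D(f_S\|f_*)>0$ nats per sample in the limit.

The optimum changes because frequently used amplitudes are better calibrated. Near amplitude $x$, the unpredictable part of the output has a variance of order $\lambda f(x)g(x)^{-1/3}$. With white noise the variance is $NF(x)(1-F(x))$, whatever the signal.

Equation (10) is an optimum over fixed memoryless signals. By Theorem 1, arbitrary inputs can gain at most a constant over it. We do not determine that constant.

### D. Optimizing the Noise Distribution

Now fix the signal and $T$, so that the diffusion coefficient per sample is fixed, and vary the potential. Equation (9) can be rearranged as

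$$
\mathcal I(g)=\frac12\ln\frac N{2\pi e}+\frac16\ln T+\kappa+\frac13h(g)-\frac12D(g\|f)+o(1).\tag{11}
$$

If $-\ln g$ satisfies Eq. (4), the unique asymptotically optimal noise in our class is given by $f_\eta(\theta-x)=g(x)$. This replaces the cosine relation of Ref. [2].

For white noise, the single condition $g=f_S$ solves both optimization problems. For diffusing noise no pair solves both, since $f_*\ne f$.

### E. A Note on the Noise Spectrum

The exponent $1/6$ is not determined by the PDF and spectrum of the noise. Suppose that each threshold stays constant, except that it is redrawn from a Gaussian $f$ at independent Poisson times with mean spacing $T_c\ge1$ samples. Its autocorrelation is $e^{-|t|/T_c}$, as for Ornstein–Uhlenbeck noise.

Take $g=f$. Given the inputs,

$$
\operatorname{Var}(y_0-y_t)\le N\big(|F(X_0)-F(X_t)|+|t|/T_c\big).
$$

For the closest of the last $\lceil\sqrt{T_c}\,\rceil$ inputs, the right side has mean at most $3N/\sqrt{T_c}$. Equations (A3) and (A7) below apply to this noise too. With Jensen's inequality they give

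$$
\mathcal I(f)\ge\ln N-\tfrac12\ln(1+NT_c^{-1/2})-K.
$$

For $T_c\le N^2$, jumping noise therefore gains at least $\frac14\ln T_c-O(1)$.

## III. MATCHED GAUSSIAN SIGNAL AND NOISE

Let $\theta=0$, and let the noise be a zero mean Ornstein–Uhlenbeck process of variance $\sigma_\eta^2$. Its correlation time is $T_c=2\sigma_\eta^2T$ samples. By Eq. (10), the optimal signal is Gaussian with variance $5\sigma_\eta^2/3$.

For a zero mean Gaussian signal of variance $\sigma_x^2$, put $\sigma=\sigma_\eta/\sigma_x$. In the limit of Theorem 2,

$$
\mathcal I=\frac12\ln\frac N{2\pi e}+\frac16\ln(\pi T_c)+\kappa+\frac5{12}-\frac56\ln\sigma-\frac1{4\sigma^2}+o(1).\tag{12}
$$

The resonance curve at fixed $T_c$ is thus an elementary function of $\sigma$, with a single maximum at

$$
\sigma_o=\sqrt{3/5}\simeq0.7746.
$$

For white noise the best Gaussian signal has $\sigma_o\simeq0.6563$, a value found numerically, and it falls slightly short of Jeffreys' prior [2]. For slow Ornstein–Uhlenbeck noise, the Gaussian signal is optimal among all the signals of Theorem 2.

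## APPENDIX A: DERIVATIONS

Positive constants $c$ and $K$ may change from line to line. They depend on $V$, and on $g$ when a signal has been fixed, but never on $N$ or $T$.

### 1. Preliminary Estimates

Let $\ell(x)=1/(1+|x|)$, and write $F(J)=\int_Jf$ for an interval $J$. Equation (4) implies

$$
\begin{gathered}
f\le K,\qquad|\ln f(x)|\le K(1+x^2),\qquad|V'|\le K/\ell,\\
cf(x)\le f(x')\le Kf(x)\quad\text{for }|x'-x|\le\ell(x),\\
cf\ell\le\min(F,1-F)\le Kf\ell.
\end{gathered}\tag{A1}
$$

The last upper bound holds because $V'(x')\ge cx$ for $x'\ge x$ when $x$ is large, and symmetrically on the left.

Consider paths of duration $u$, with a given starting point, that remain in a bounded interval. By Girsanov's theorem and Itô's formula, the diffusion has density

$$
\sqrt{\frac{f(\xi(u))}{f(\xi(0))}}\ \exp\int_0^u\Big(\frac{V''}4-\frac{V'^2}8\Big)(\xi(u'))\,du'\tag{A2}
$$

on these paths, relative to Brownian motion. This lies in $[c,K]$ if the path stays within $r\le\ell(x)$ of $x$ and $u\le r^2$. For fixed $x$, it tends uniformly to one as the interval and the duration shrink.

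For an integer-valued variable $Y$, we use the maximum entropy bounds [3]

$$
H(Y)\le\tfrac12\ln\big[2\pi e(\operatorname{Var}Y+\tfrac1{12})\big],\qquad H(Y)\le\ln(1+\mathrm E|Y|)+2.\tag{A3}
$$

**Lemma 1.** *If $|x'-x|\le r$ and $|u|\le r^2$, then $\mathbf 1\{\xi(0)<x\}$ and $\mathbf 1\{\xi(u)<x'\}$ differ with probability at most $7F(J)$, where $J=[x-r,x+r]$.*

*Proof.* Let $\varphi$ equal one to the left of $J$, equal zero to its right, and be linear on $J$. The two indicators are within $\sqrt{F(J)}$, in $L^2$, of $\varphi(\xi(0))$ and $\varphi(\xi(u))$ respectively. The diffusion is reversible, with Dirichlet form $\frac12\int\varphi'^2f$. The spectral theorem therefore gives

$$
\mathrm E[\varphi(\xi(u))-\varphi(\xi(0))]^2\le|u|\int\varphi'^2f\le F(J)/4.
$$

By the triangle inequality, the probability is at most $(5/2)^2F(J)$. ∎

We will use the following conditioning several times. Fix the inputs, an open interval $J$, and a time window ending at the present sample. Call a device *inner* if its threshold stays in $J$ throughout the window. Call it *active* if, in addition, it starts the window in the middle half of $J$.

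Let $\mathcal G$ reveal which devices are inner, their paths up to the start of the window, and the entire paths of all other devices. Then:

* Given $\mathcal G$, the devices are independent, and each inner threshold follows the diffusion conditioned to stay in $J$.
* $\mathcal G$ determines every device's response to any sample that precedes the window or whose input is outside $J$.

We say that the *box of radius $r$* at sample $t$ is *empty* if no earlier sample $t'$ has both $t-t'\le Tr^2$ and $|X_{t'}-X_t|\le r$.

**Lemma 2.** *Fix the inputs. Suppose that $X_t=x$ and that the box of radius $r\le\ell(x)$ at sample $t$ is empty. Let $\mathcal F$ be generated by all $\chi_{i,t'}$ with $t'<t$. Then*

$$
\mathrm E\max_k\mathrm P(y_t=k\,|\,\mathcal F)\le K(1+Nf(x)r)^{-1/2},
$$

*and hence $H(y_t\,|\,y_{<t})\ge\frac12\ln(1+Nf(x)r)-K$.*

*Proof.* Take $J=(x-r,x+r)$ and a window of duration $r^2$, so that $\mathcal F\subset\mathcal G$. By Eq. (A2) and Brownian scaling, a device is active with probability $\alpha\ge cf(x)r$. For the same reason, an active device fires with conditional probability in $[c,1-c]$.

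A sum of independent Bernoulli variables with total variance $w$ has a characteristic function bounded in modulus by $e^{-w(1-\cos\omega)}$. Its largest atom is therefore at most $K(1+w)^{-1/2}$. If $M$ devices are active, the largest atom of $y_t$ given $\mathcal G$ is thus at most $K(1+M)^{-1/2}$. Since $M$ is binomial,

$$
\mathrm E\,(1+M)^{-1}\le2/(1+N\alpha).\tag{A4}
$$

Both claims follow from Jensen's inequality, since an entropy is at least minus the logarithm of the largest atom. ∎

For a memoryless signal, let $\rho=\min\{|p|:p\in\Pi^\epsilon\}$. The box of radius $\epsilon r$ at sample $0$ is empty exactly when $\rho>r$.

**Lemma 3.** *If $g$ is bounded with finite variance, then*

$$
\mathrm P(\rho\le r\,|\,X_0)\le Kr^3,\qquad \mathrm P(\rho>r)\le K/r^2.\tag{A5}
$$

*Proof.* The first estimate is a union bound over $n=\lfloor r^2/\epsilon\rfloor$ samples. For the second we may take $r\ge1$. Cover $[-r,r]$ by at most $3/\epsilon$ intervals of length $\epsilon r$. An interval of probability $\alpha$ contains $X_0$ but none of the preceding $n$ inputs with probability $\alpha(1-\alpha)^n\le1/n\le2\epsilon/r^2$. Hence $\mathrm P(\rho>r)\le(\mathrm EX_0^2+6)/r^2$. ∎

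Let $\hat H$ denote $H(y_0\,|\,y_{<0})$ computed for fixed values of the inputs, so that $H_{\rm cond}=\mathrm E\hat H$. By Lemma 1, the difference between $y_0$ and the output at the nearest point of $\Pi^\epsilon$ has variance at most $K\lambda\rho$. Equation (A3) and Lemma 2 then give

$$
\tfrac12\ln\big[\lambda f(X_0)\min(\rho/2,\ell(X_0))\big]-K\le\hat H\le\tfrac12\ln(1+\lambda\rho)+K.\tag{A6}
$$

### 2. Proof of Theorem 1

*Lower bound.* Take $g=f$. The numbers $F(\xi_i(0))$ cut $[0,1]$ into uniform spacings $\Delta_0,\dots,\Delta_N$. Given the thresholds, these are the probabilities of the values of $y_0$. By Jensen's inequality,

$$
H_{\rm out}\ge-\mathrm E\sum_k\Delta_k\ln\Delta_k\ge-\ln\mathrm E\sum_k\Delta_k^2=\ln\frac{N+2}2.\tag{A7}
$$

Equations (A5) and (A6) give $H_{\rm cond}\le\frac12\ln(1+\lambda)+K$. Hence $C\ge\mathcal I(f)\ge\ln N-\frac12\ln(1+\lambda)-K$.

*Upper bound.* If $\lambda\le1$, the bound $C\le\ln(N+1)$ suffices. Let $\lambda\ge1$, and let $X=(X_1,\dots,X_n)$ have any law. Fix $t$ and put $r_j=2^{-j}\epsilon\,\ell(X_t)$.

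Let $j\ge0$ be the first index for which the box of radius $r_j$ at sample $t$ is empty. It exists because $Tr_j^2$ is eventually less than one. Put $m=1+Nf(X_t)r_j$. Then $m\le K_0\lambda$ for a constant $K_0$, and we define $k=\lfloor\log_2(K_0\lambda/m)\rfloor\ge0$. Both $j$ and $k$ are functions of $X$. Lemma 2 gives

$$
H(y_t\,|\,y_{<t},X)\ge\tfrac12\mathrm E\ln(2^{-k}\lambda)-K.\tag{A8}
$$

To bound $H(y_t\,|\,y_{<t})$, we describe $y_t$ by the pair $(j,k)$, a reference value $\tilde y$, and the difference $y_t-\tilde y$.

* If $j\ge1$, let $t'$ be the latest earlier sample in the box of radius $r_{j-1}$, and set $\tilde y=y_{t'}$. The lag $t-t'$ has at most $4^{1-j}/\epsilon$ possible values. Lemma 1 and Eq. (A1) give $\mathrm E(|y_t-\tilde y|\mid X)\le Km$.
* If $j=0$, let $\tilde y$ be whichever of $0$ and $N$ is closer to $NF(X_t)$. There are two possibilities, and Eq. (A1) gives $\mathrm E(|y_t-\tilde y|\mid X)\le Km/\epsilon$.

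In both cases $1\le m\le K_02^{-k}\lambda$. Applying Eq. (A3) conditionally on $(j,k)$ yields

$$
H(y_t\,|\,y_{<t})\le H(j,k)+\mathrm E\ln(4^{-j}2^{-k}\lambda/\epsilon)+K.
$$

Subtract Eq. (A8), and use Gibbs' inequality in the form

$$
H(j,k)+\mathrm E\ln(4^{-j}2^{-k/2})\le\ln\sum_{j,k\ge0}4^{-j}2^{-k/2}<\infty.
$$

We obtain

$$
H(y_t\,|\,y_{<t})-H(y_t\,|\,y_{<t},X)\le\ln(\sqrt\lambda/\epsilon)+K=\ln N-\tfrac12\ln\lambda+K.
$$

Summing over $t$ completes the proof. ∎

### 3. Conditional Output Entropy

From now on, $\epsilon\to0$ and $\lambda\to\infty$ along an arbitrary sequence. Call a locally finite set $\Pi\subset\{s<0\}$ *regular* if its points have distinct time coordinates and

$$
\sup_{|q|\le A}\ \min_{p\in\Pi}|q-p|=o(A)\qquad(A\to\infty),\tag{A9}
$$

where $q$ ranges over the half-plane.

A homogeneous Poisson process is almost surely regular. Indeed, for each $\delta>0$, the region $|q|\le A$ is covered by a bounded number of rectangles of diameter $\delta A$. Each is empty with probability $e^{-c\delta^3A^3}$, so the Borel–Cantelli lemma applies.

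**Lemma 4.** *Take deterministic input sequences with $X_0=x$. Suppose that the sets $\Pi^\epsilon$ converge vaguely, as counting measures on $\{s\le0\}$, to a regular set $\Pi$. Then*

$$
\hat H-\tfrac12\ln(2\pi e\lambda f(x))\to\tfrac12\ln v(\Pi).
$$

*Proof.* We use the rescaled thresholds $\zeta(s)=(\xi(\epsilon^2s)-x)/\epsilon$, and label each sample by its limit point. Constants in this proof may depend on $x$ and on the points and rectangle considered.

*Upper bound.* For a contrast $(c_p)$,

$$
\operatorname{Var}\sum_pc_py_p\le N\,\mathrm E\Big(\sum_pc_p\chi_{1,p}\Big)^2=-\frac N2\sum_{p,q}c_pc_q\,\mathrm P(\chi_{1,p}\ne\chi_{1,q}).
$$

To evaluate each probability, condition on the value $a$ of $\zeta$ at the earlier sample, say $p$. This value has density $\epsilon f(x+\epsilon a)$. By Eq. (A2), the conditional probability of disagreement tends to its Brownian value.

For large $|a|$, disagreement requires $\zeta$ to move by $|a|/2$. Until it does so, its drift is at most $K\epsilon(1+\epsilon|a|)$. For small $\epsilon$ the driving Brownian motion must therefore move by $|a|/4$, which has probability at most $Ke^{-ca^2}$. Dominated convergence gives

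$$
\frac{\mathrm P(\chi_{1,p}\ne\chi_{1,q})}{\epsilon f(x)}\to\int\mathrm P\big(\mathbf 1\{a<z_p\}\ne\mathbf 1\{a+B(s_q-s_p)<z_q\}\big)\,da=\gamma(p-q).
$$

The mean conditional variance of $y_0$ given the past is at most $\operatorname{Var}\sum c_py_p$. Equation (A3), Jensen's inequality and an infimum over contrasts give the upper bound.

*Lower bound.* Let $Q=[-S,0]\times[-R,R]$ be a rectangle with no point of $\Pi$ on its boundary. Let $p_1,\dots,p_d$ be the points of $\Pi$ in $Q$, and put $p_0=0$. Use the conditioning $\mathcal G$ whose window and interval correspond to $Q$. For small $\epsilon$, it determines all earlier outputs except $y_{p_1},\dots,y_{p_d}$. Hence

$$
\hat H\ge H(y_{p_0}\,|\,y_{p_1},\dots,y_{p_d},\mathcal G).\tag{A10}
$$

Given $\mathcal G$, the vector $\mathbf y=(y_{p_0},\dots,y_{p_d})$ is a known vector plus a sum of independent vectors in $\{0,1\}^{d+1}$, one for each inner device. Its conditional covariance is a sum of $N$ independent, identically distributed, bounded random matrices. Each is nonzero with probability $O(\epsilon)$.

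After division by $\lambda f(x)$, the entries of this covariance have variance $O(1/\lambda)$. By Eq. (A2), it therefore converges in probability to

$$
\Sigma=\int_{-R}^R\mathrm P_a(\text{stay})\,\operatorname{Cov}_a(\boldsymbol\chi\,|\,\text{stay})\,da.\tag{A11}
$$

Here $\mathrm P_a$ is the law of a Brownian path started from $a$ at time $-S$, and "stay" means that it remains in $(-R,R)$ until time $0$. The component $\chi_p$ of $\boldsymbol\chi$ indicates that the path is below $z_p$ at time $s_p$.

The times $s_{p_j}$ are distinct. For an active device, each of the $2^{d+1}$ response patterns therefore has conditional probability at least some $\delta>0$, uniformly for small $\epsilon$. In particular, $\Sigma$ is positive definite. Comparing the zero pattern with the unit vectors bounds the squared modulus of that device's characteristic function by $1-2\delta^2\sum_j(1-\cos\omega_j)$.

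With probability tending to one, the number $M$ of active devices is at least $c\lambda$. The conditional characteristic function of $\mathbf y$ is then bounded by $e^{-c\lambda\|\omega\|^2}$ on $[-\pi,\pi]^{d+1}$.

Spread each atom of $\mathbf y$ uniformly over a unit cube, centre, and divide by $\sqrt{\lambda f(x)}$. The Lindeberg theorem and Fourier inversion show that the resulting density converges uniformly, in probability, to the Gaussian density with covariance $\Sigma$. Its second moments also converge, and hence so does its differential entropy. The same holds with $y_{p_0}$ omitted.

Regard the entropy on the right of Eq. (A10) as a function of $\mathcal G$, and subtract $\frac12\ln(2\pi e\lambda f(x))$. We have shown that the result converges in probability to $\frac12\ln v_Q$, where

$$
v_Q=\min\{\mathbf c^{\mathsf T}\Sigma\,\mathbf c:c_0=1\}.
$$

Conditioning further on the individual responses at $p_1,\dots,p_d$ shows, as in Lemma 2, that this entropy is at least $\frac12\ln(1+M)-K$. By Eq. (A4), the negative part of the difference is uniformly integrable. Fatou's lemma gives

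$$
\liminf\big[\hat H-\tfrac12\ln(2\pi e\lambda f(x))\big]\ge\tfrac12\ln v_Q.
$$

Lemma 5 below shows that $\sup_Qv_Q\ge v(\Pi)$, which completes the proof. ∎

Now take the memoryless signal of Theorem 2. Condition on $X_0=x$, where $x$ is a Lebesgue point of $g$ with $g(x)>0$. The points of $\Pi^\epsilon$ are independent, and each falls in a given rectangle with probability $O(\epsilon)$. Their expected number there tends to $g(x)$ times its area. Thus $\Pi^\epsilon$ converges in law to a Poisson process of intensity $g(x)$.

The map $(s,z)\mapsto(a^2s,az)$ multiplies areas by $a^3$, and multiplies $\gamma$ and $v$ by $a$. Skorokhod's representation theorem and Lemma 4 therefore give

$$
\hat H-\tfrac12\ln(2\pi e\lambda f(X_0))\ \to\ \tfrac12\ln v(\Pi_1)-\tfrac16\ln g(X_0)
$$

in law, with $\Pi_1$ independent of $X_0$.

By Eqs. (A1), (A5) and (A6), the left side is uniformly integrable. Also, $\ln g(X_0)$ is integrable, because $g$ is bounded with finite variance. It follows that $\kappa$ is finite and that

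$$
H_{\rm cond}=\frac12\ln(2\pi e\lambda)+\frac12\int g\ln f+\frac16h(g)-\kappa+o(1).\tag{A12}
$$

### 4. Screening of Distant Information

The conditioning $\mathcal G$ reveals individual paths, which is much more than the receiver knows. We now show that this extra knowledge is of no use when $Q$ is large. Norms and inner products are those of $L^2$ on the half-plane, and $L=\partial_s-\frac12\partial_z^2$.

**Lemma 5.** *If $\Pi$ is regular, then $\sup_Qv_Q\ge v(\Pi)$.*

*Proof. Step 1: a bound from test functions.* Let $\phi$ be smooth on $\{s\le0\}$, with bounded support. Suppose that $\phi(0)=1$ and $\phi=0$ on $\Pi$. We claim that

$$
\sup_Qv_Q\ge\|L\phi\|^{-2}.\tag{A13}
$$

Choose $Q$ so that the support of $\phi$ lies in $\{s>-S,\ |z|<R\}$. Let $\Lambda(s,z)$ be the probability that a Brownian path from $(s,z)$ stays in $(-R,R)$ until time $0$. Under the measure $\int_{-R}^R\mathrm P_a(\,\cdot\cap\text{stay})\,da$, the path is a diffusion with drift $b=\partial_z\ln\Lambda$. Its one-time density is $\mu(s,z)=\Lambda(s,z)\Lambda(-S-s,z)$. By the method of images, $b\to0$ and $\mu\to1$ uniformly on the support of $\phi$, as $R\to\infty$ with $S$ fixed.

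Let $p\in\{p_0,\dots,p_d\}$. For $s<s_p$, let $U_p(s,z)$ be the probability that this diffusion, started from $(s,z)$, has $\chi_p=1$. Set $w_p=\partial_zU_p$ for $s<s_p$, and $w_p=0$ otherwise. Itô's formula and isometry turn Eq. (A11) into

$$
\mathbf c^{\mathsf T}\Sigma\,\mathbf c=\iint_Qw^2\mu,\qquad w=\sum_pc_pw_p.
$$

The backward equation $\partial_sU_p+\frac12\partial_z^2U_p+b\,\partial_zU_p=0$ and integration by parts give

$$
\frac d{ds}\int U_p\,\phi_z\,dz=-\int w_p\,(L\phi+b\phi_z)\,dz.
$$

The integral on the left vanishes at $s=-S$, and tends to $\phi(p)$ as $s\uparrow s_p$. If $c_0=1$, we therefore have

$$
1=\sum_pc_p\phi(p)=-\iint w\,(L\phi+b\phi_z).
$$

The Cauchy–Schwarz inequality gives $1/v_Q\le\iint(L\phi+b\phi_z)^2/\mu$. Letting $R\to\infty$ proves Eq. (A13).

*Step 2: finitely many points.* Let $G_p(s,z)$ be the centred Gaussian density of variance $s_p-s$ at $z_p-z$ when $s<s_p$, and zero otherwise. For $u>0$, the derivative $\partial_u\gamma(u,z)$ is the centred Gaussian density of variance $u$ at $z$. Hence, for large $S$,

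$$
\iint_{s>-S}G_pG_q=\tfrac12\gamma(2S+s_p+s_q,\,z_p-z_q)-\tfrac12\gamma(p-q).
$$

The first term is $\frac12\gamma(2S,0)+o(1)$ as $S\to\infty$. Whenever $\sum c_p=0$, it follows that

$$
\Big\|\sum_pc_pG_p\Big\|^2=-\frac12\sum_{p,q}c_pc_q\gamma(p-q).\tag{A14}
$$

In particular, $\|G_p-G_q\|^2=\gamma(p-q)\le2|p-q|$.

We may assume that $v=v(\Pi)>0$. For large $A$, let $\Pi^{(A)}=\{p\in\Pi:|p|\le2A\}$, and choose $p'\in\Pi^{(A)}$. By Eq. (A14), $G_0-G_{p'}$ is at distance at least $\sqrt v$ from the span of the functions $G_p-G_{p'}$, $p\in\Pi^{(A)}$. So there is a function $\psi$ orthogonal to this span, with $\langle\psi,G_0-G_{p'}\rangle=1$ and $\|\psi\|^2\le1/v$.

Only finitely many linear constraints are involved. We can therefore take $\psi$ smooth and compactly supported in $\{s<0\}$, at the price of allowing $\|\psi\|^2\le1/v+1/A$.

The function $\Phi(q)=\langle\psi,G_q-G_{p'}\rangle$ is smooth and satisfies $L\Phi=\psi$. It equals one at the origin and vanishes on $\Pi^{(A)}$. Moreover, $\Phi(q)^2\le2\|\psi\|^2|q-p|$ for every $p\in\Pi^{(A)}$. The region $|q|\le A$ has area $2A^3$, so Eq. (A9) gives

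$$
\iint_{|q|\le A}\Phi^2=o(A^4).\tag{A15}
$$

*Step 3: a cutoff.* Fix a smooth function $\beta_1$ supported in $|q|<1$, with $0\le\beta_1\le1$ and $\beta_1(0)=1$. Put $\beta(s,z)=\beta_1(s/A^2,z/A)$ and $\phi=\beta^2\Phi$. Then $\phi$ satisfies the conditions of Step 1, and

$$
L\phi=\beta^2\psi+\Phi\,L(\beta^2)-2\beta\beta_z\Phi_z.\tag{A16}
$$

Since $L(\beta^2)=O(A^{-2})$, the second term tends to zero in norm by Eq. (A15).

For the third term, multiply $L\Phi=\psi$ by $\beta^2\Phi$ and integrate by parts:

$$
\frac12\int(\beta^2\Phi^2)(0,z)\,dz+\frac12\|\beta\Phi_z\|^2=\iint\big(\beta^2\Phi\psi+\beta\beta_s\Phi^2-\beta\beta_z\Phi\Phi_z\big).
$$

Using $|\beta\beta_z\Phi\Phi_z|\le\frac14\beta^2\Phi_z^2+\beta_z^2\Phi^2$, we find

$$
\frac14\|\beta\Phi_z\|^2\le\|\beta\Phi\|\,\|\psi\|+\frac K{A^2}\iint_{|q|\le A}\Phi^2=o(A^2).
$$

As $\beta_z=O(1/A)$, the third term of Eq. (A16) also tends to zero. Thus $\limsup_{A\to\infty}\|L\phi\|^2\le1/v$, and Eq. (A13) proves the lemma. ∎

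### 5. Output Entropy

*Upper bound.* Let $U$ be an independent uniform variable on $[0,1]$. The relative entropy of $(y_0+U)/(N+1)$ with respect to the uniform law is $\ln(N+1)-H(y_0)$. This variable converges in law to $F(X_0)$. Lower semicontinuity of relative entropy gives

$$
H_{\rm out}\le H(y_0)\le\ln N-D(g\|f)+o(1).
$$

*Lower bound.* Let $\mathcal F$ be generated by the past inputs and all past individual responses. Let $P(k|x)$ be the probability, given $\mathcal F$, that exactly $k$ of the $\xi_i(0)$ lie below $x$. Put

$$
\nu_k=\int f(x)P(k|x)\,dx=\mathrm E(\Delta_k\,|\,\mathcal F),
$$

where the $\Delta_k$ are the spacings in Eq. (A7). The data processing inequality for the kernel $P$ gives

$$
H_{\rm out}\ge H(y_0\,|\,\mathcal F)\ge\ln N-D(g\|f)-\mathrm E\ln(N\nu_{y_0}).\tag{A17}
$$

It remains to show that $\limsup\mathrm E\ln(N\nu_{y_0})\le0$. We first prove that

$$
\frac1N\,\mathrm E\sum_{k=0}^N|N\nu_k-1|\to0.\tag{A18}
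$$

Given $\mathcal F$, the thresholds $\xi_i(0)$ are independent, with densities that we call $f_i$. Given only the past inputs, the random functions $f_i$ are independent and identically distributed, with mean $f$. Let $\bar f=N^{-1}\sum_if_i$, and define $P_i(k|x)$ like $P(k|x)$ but with device $i$ omitted.

For $1\le k\le N$, the $k$th smallest threshold has conditional density $\sum_if_i(x)P_i(k-1|x)$, which integrates to one. Hence

$$
N\nu_k-\mathbf 1\{k\ge1\}=N\int(f-\bar f)P(k|x)\,dx+\sum_i\int f_i\,[P(k|x)-P_i(k-1|x)]\,dx.
$$

Now $P(k|x)$ is a convex combination of $P_i(k|x)$ and $P_i(k-1|x)$. Sums of independent Bernoulli variables are unimodal, so

$$
\sum_k|P(k|x)-P_i(k-1|x)|\le2\max_kP_i(k|x).
$$

Also, $f_i$ and $P_i$ are independent given the past inputs. The left side of Eq. (A18) is therefore at most

$$
\frac1N+\int\mathrm E|f-\bar f|\,dx+2\int f(x)\,\mathrm E\max_kP_1(k|x)\,dx.\tag{A19}
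$$

Fix a small $a>0$ and put $r=\epsilon a$. By the union bound of Lemma 3, the box of radius $r$ at time $0$ and any given level $x$ is empty except with probability $Ka^3$. Apply Lemma 2 to $N-1$ devices and then let $a\to0$. This shows that the last integrand in Eq. (A19) tends to zero pointwise. Its integral tends to zero by dominated convergence.

For the other integral, partition a fixed bounded interval into cells $I$ of length $r/2$. Consider a cell with centre $x$, and condition on past inputs for which the box at $x$ is empty. Take $J=(x-r,x+r)$ and a window of duration $\delta r^2$, where $\delta<1$. The associated $\mathcal G$ again contains $\mathcal F$.

Split $f_i=f_i^{(1)}+f_i^{(2)}$, where $f_i^{(1)}$ is the contribution of the event that device $i$ is active. Given $\mathcal G$, an active threshold has a final density of at most $K/(r\sqrt\delta)$, by Eq. (A2). The same bound therefore holds for $f_i^{(1)}$, so its variance is at most $Kf/(r\sqrt\delta)$.

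A device that ends in $I$ without being active must have moved by at least $r/4$ during the window. By reversibility, the drift bound in Eq. (A1) and Doob's inequality, $\mathrm E\int_If_i^{(2)}\le K\delta F(I)$. Combining the two parts,

$$
\int_I\mathrm E|f-\bar f|\le KF(I)\Big[\delta+\big(\lambda a\sqrt\delta\,f(x)\big)^{-1/2}\Big].
$$

For nonempty boxes, and outside the fixed interval, we use $\mathrm E|f-\bar f|\le2f$. Sum over the cells and let $\lambda\to\infty$. Then let $\delta$ and $a$ tend to zero, and let the interval grow. This proves Eq. (A18).

Suppose for a moment that $X_0$ is drawn from $f$, with the past unchanged. Then $y_0$ has conditional law $\nu$, and Eq. (A18) implies that $N\nu_{y_0}\to1$ in probability. The true law has density $g(X_0)/f(X_0)$ with respect to this one, and the distribution of that density does not depend on $N$ or $T$. The convergence therefore holds under the true law as well.

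Finally,

$$
\mathrm E\Big[\frac{f(X_0)}{g(X_0)}N\nu_{y_0}\Big]\le N\,\mathrm E\sum_k\nu_k^2\le N\,\mathrm E\sum_k\Delta_k^2\le2.
$$

Since $\ln[g(X_0)/f(X_0)]$ is integrable, the positive part of $\ln(N\nu_{y_0})$ is uniformly integrable. Its mean thus tends to zero, and Eq. (A17) completes the proof of Eq. (8).

### 6. Information Rate

Subtracting Eq. (A12) from Eq. (8), with $\lambda=NT^{-1/3}$, gives

$$
\mathcal I(g)=\frac12\ln\frac N{2\pi e}+\frac16\ln T+\kappa+\frac56h(g)+\frac12\int g\ln f+o(1).
$$

Since $\frac56h(g)+\frac12\int g\ln f=\frac56\ln Z-\frac56D(g\|f_*)$, this is Eq. (9). Theorem 2 is proved. ∎
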